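# Generalized Complementarity Problem in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbb R^n$ be a nonempty open set, and let $C\subset\mathbb R^m$ be a closed convex cone which is not a subspace. Let $K$ be the cone of $C$-valued elements of the Sobolev space $\widetilde H^s(\Omega;\mathbb R^m)$. It is shown that the complementarity problem is solvable for every continuous affine map which is strongly copositive on $K$ if, and only if, $s>0$ or $s<-n/2$. For these orders, the weak lower semicontinuity assumed in earlier existence theorems follows from copositivity itself. The existence result extends to weakly sequentially continuous nonlinear maps whose energy has the Brezis–Lieb splitting property. For $-n/2\le s<0$, existence for affine maps is restored when $C$ is pointed and the linear part is pseudolocal. For $s=0$, even these assumptions do not suffice.

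## 1. Introduction

Obstacle problems, contact problems, and many equilibrium problems can be written in a single form. Given a closed convex cone $K$ in a Hilbert space $X$, with polar $K^*$, and a map $F:X\to X^*$, one seeks $x$ such that

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

This is the *generalized complementarity problem* (GCP). Karamardian (Ref. 1), extending work of Habetler and Price (Ref. 2), proved that in finite dimension it has a solution whenever $F$ is continuous and *strongly $K$-copositive*. The latter means that, for some $\kappa>0$,

$$\langle x,F(x)-F(0)\rangle\ge\kappa\|x\|^2\qquad\text{for all }x\in K. \tag{2}$$

For $F(x)=Ax+q$, condition (2) requires $A$ to be coercive on $K$ only. The theorem of Lions and Stampacchia (Ref. 3) requires coercivity on $K-K$.

In infinite dimension, the standard results need more than (2). Karamardian's general theorem, applied in the weak topology, assumes that $\langle u,F(v)\rangle$ is jointly continuous. Other theorems assume a form of pseudomonotonicity (Refs. 4–5), weak lower semicontinuity of $\langle x,F(x)\rangle$ or a similar property (Refs. 6–7), or local compactness of the cone (Ref. 8). The difficulty is that complementarity need not pass to weak limits. The perforated domains of Cioranescu and Murat (Ref. 9) show that it can be lost already on the nonnegative cone of $H_0^1$, in dimension two or more.

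In this paper, we determine the Sobolev spaces in which (2) alone guarantees a solution for affine maps. For the cone of elements with values in a fixed closed convex cone, other than a subspace, they are exactly the spaces of order $s>0$ or $s<-n/2$ (Theorems 4.2 and 5.1). In particular, the obstacle problem $u\ge0$ in $H_0^1$ is solvable for every bounded bilinear form which is coercive on nonnegative functions. For a scalar differential operator with smooth coefficients on a bounded domain, this could be deduced from Gårding's inequality. Here, the form is arbitrary, and that inequality may be false.

The idea of the existence proof is that two weakly vanishing perturbations of a point of the cone can be superposed without moving far from the cone. Any loss of energy in a weak limit can then be doubled repeatedly, until it contradicts (2). The hard range is $0<s\le n/2$. There, we use a defect measure, as in the concentration-compactness method (Ref. 10), and a version of the classical splitting of a measure into finite-energy and polar parts (cf. Ref. 11).

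## 2. Generalized Complementarity Problem

Throughout, $X$ is a real separable Hilbert space, $K\subset X$ is a closed convex cone, and

$$K^*=\{y\in X^*\mid \langle x,y\rangle\ge0\ \text{ for all }x\in K\}.$$

Weak convergence is denoted by $\rightharpoonup$. Weak continuity and weak lower semicontinuity are always meant in the sequential sense. By Lemma 3.1 of Ref. 1, problem (1) is equivalent to

$$x\in K,\qquad \langle v-x,F(x)\rangle\ge0\quad\text{for all }v\in K. \tag{3}$$

**Definition 2.1.** A function $\Phi:X\to\mathbb R$ *splits* if it is uniformly continuous on bounded sets and

$$\Phi(x+w_k)-\Phi(x)-\Phi(w_k)\to0\qquad\text{whenever }x\in X,\ w_k\rightharpoonup0. \tag{4}$$

A map $F:X\to X^*$ is *admissible* if it is weak-to-weak continuous and the function $\langle x,F(x)\rangle$ splits.

A function which splits is bounded on bounded sets. The admissible maps form a vector space. This space contains every continuous affine map, since the cross terms in (4) tend to zero. It also contains every map which takes weakly convergent sequences to norm convergent ones, and hence every continuous map when $\dim X<\infty$.

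We use the following variant of Karamardian's coercivity condition.

**Condition (K).** There are a number $R\ge0$ and a nonempty norm compact set $D\subset K$ such that each $x\in K$ with $\|x\|>R$ satisfies $\langle x-z,F(x)\rangle>0$ for some $z\in D$.

Inequality (2) implies (K), with $D=\{0\}$ and $R=\|F(0)\|/\kappa$.

## 3. An Existence Theorem for the GCP

**Definition 3.1.** The cone $K$ is *asymptotically additive* if every sequence in $K$ which converges weakly to a point $x$ has a subsequence $(x_k)$ such that

$$\lim_{j\to\infty}\ \limsup_{k\to\infty}\ \operatorname{dist}(x_j+x_k-x,\,K)=0. \tag{5}$$

**Lemma 3.1.** Let $K$ be asymptotically additive, let $\Phi$ split, and let $x\in K$. If $\Phi|_K$ is not weakly lower semicontinuous at $x$, then, for every $M$, there is a sequence $v_j\rightharpoonup x$ in $K$ with $\lim\Phi(v_j)<-M$.

**Proof.** Let $S$ be the set of all numbers $a=\lim\Phi(x_k-x)$, where $x_k\in K$ and $x_k\rightharpoonup x$. For such a sequence, (4) gives $\lim\Phi(x_k)=\Phi(x)+a$. By assumption, $S$ contains a negative number. It is therefore enough to show that $a\in S$ implies $2a\in S$.

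Take a sequence which yields $a$ and satisfies (5), and put $w_k=x_k-x$. By (4) and (5), we can choose $k(j)>j$ so that

$$\Phi(w_j+w_{k(j)})-\Phi(w_j)-a\to0,\qquad \operatorname{dist}(x+w_j+w_{k(j)},K)\to0.$$

Let $v_j$ be the point of $K$ nearest to $x+w_j+w_{k(j)}$. Then $v_j\rightharpoonup x$, and uniform continuity gives $\Phi(v_j-x)\to2a$. ∎

The next lemma is of a known type (Refs. 1, 4, 6). We include the short proof.

**Lemma 3.2.** Let $F$ be weak-to-weak continuous and satisfy (K). If $\langle x,F(x)\rangle$ is weakly lower semicontinuous on $K$, then the GCP has a solution.

**Proof.** Choose $R'>R$ so that $E=\{x\in K\mid\|x\|\le R'\}$ contains $D$. Let $(v_i)$ be dense in $E$, and let $E_N$ be the convex hull of $v_1,\dots,v_N$. By the Hartman–Stampacchia theorem (Ref. 1, Corollary 3.1), some $x_N\in E_N$ satisfies $\langle v-x_N,F(x_N)\rangle\ge0$ for all $v\in E_N$. Along a subsequence, $x_N\rightharpoonup x\in E$, and

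$$\langle v_i,F(x)\rangle\ge\liminf_N\,\langle x_N,F(x_N)\rangle\ge\langle x,F(x)\rangle\qquad\text{for every }i.$$

Hence, $\langle v-x,F(x)\rangle\ge0$ for all $v\in E$. Since $D\subset E$, Condition (K) forces $\|x\|\le R<R'$. Convexity now gives (3). ∎

**Theorem 3.1.** Let $K$ be asymptotically additive, and let $F$ be admissible.

(i) If (K) holds, then $\langle x,F(x)\rangle$ is weakly lower semicontinuous on $K$, and the GCP has a solution.

(ii) If $F$ is strongly $K$-copositive, then the solution set is nonempty and norm compact.

**Proof.** Put $\Phi(x)=\langle x,F(x)\rangle$, and fix $x\in K$. Let $v_j\rightharpoonup x$ in $K$, with $\Phi(v_j)$ convergent. If $\|v_j\|\le R$ infinitely often, then

$$\lim\Phi(v_j)\ge\inf_{\|v\|\le R}\Phi(v)>-\infty.$$

Otherwise, for large $j$, we have $\Phi(v_j)>\langle z_j,F(v_j)\rangle$ with $z_j\in D$. Since $D$ is compact and $F(v_j)\rightharpoonup F(x)$, it follows that

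$$\lim\Phi(v_j)\ge\min_{z\in D}\langle z,F(x)\rangle.$$

Neither bound depends on the sequence. Part (i) now follows from Lemmas 3.1 and 3.2.

Under (2), the function $\Psi(x)=\langle x,F(x)-F(0)\rangle-\kappa\|x\|^2$ splits and is nonnegative on $K$. By Lemma 3.1, it is weakly lower semicontinuous on $K$. The solutions have norm at most $\|F(0)\|/\kappa$. Let $x_k\rightharpoonup x$ be a sequence of solutions. Then $F(x)\in K^*$, and $0\le\Phi(x)\le\liminf\Phi(x_k)=0$, so $x$ is a solution. Moreover,

$$\limsup\kappa\|x_k\|^2=-\langle x,F(0)\rangle-\liminf\Psi(x_k)\le\kappa\|x\|^2.$$

Thus, $x_k\to x$ in norm. ∎

**Remark 3.1.** In finite dimension, every closed convex cone is asymptotically additive, and we recover Theorem 4.3 of Ref. 1. In general, continuity cannot replace admissibility in (i). If $B=\{x\in K\mid\|x\|\le1\}$ is not compact, there is a continuous $T:B\to B$ without fixed points (Klee, Ref. 12). Identify $X^*$ with $X$, and let $\Pi$ be the projection onto $B$. Then $F(x)=x-T(\Pi x)$ satisfies (K), but a solution of (3) would be a fixed point of $T$.

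## 4. Sobolev Case: Existence

Let $\Lambda=(1-\Delta)^{1/2}$. For real $s$, let $H^s$ be the space of scalar or $\mathbb R^m$-valued tempered distributions on $\mathbb R^n$ with finite norm $\|u\|_s=\|\Lambda^su\|_{L^2}$. For a nonempty open set $\Omega$, let $X=\widetilde H^s(\Omega;\mathbb R^m)$ be the closure of $C_c^\infty(\Omega;\mathbb R^m)$ in $H^s$. For a closed convex cone $C\subset\mathbb R^m$, put

$$K^s(\Omega,C)=\{u\in X\mid u(\varphi)\in C\ \text{ for all scalar }0\le\varphi\in C_c^\infty(\mathbb R^n)\}.$$

When $s\ge0$, the condition means that $u(x)\in C$ almost everywhere.

We shall need three standard facts.

(a) For $\sigma>0$, the operator $\Lambda^{-\sigma}$ is convolution with the Bessel kernel $G_\sigma$. This kernel is positive, even, integrable, and bounded outside every neighborhood of $0$. Also, $G_\sigma*G_\sigma=G_{2\sigma}$, and $G_{2\sigma}(0)=\infty$ if $2\sigma\le n$ (Ref. 13, Chapter 1).

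(b) Let $\mathcal A=\mathbb R+C_c^\infty(\mathbb R^n)$. For $\varphi\in\mathcal A$ and real $s$, the operator $(\Lambda^s\varphi-\varphi\Lambda^s)\Lambda^{-s}$ is compact on $L^2$. Indeed, its kernel in Fourier variables is bounded by $\omega(\xi-\eta)/(1+|\eta|)$, with $\omega$ rapidly decreasing, so it is a norm limit of Hilbert–Schmidt operators. Consequently,

$$\|\varphi w_k\|_s^2=\int\varphi^2|\Lambda^sw_k|^2\,dx+o(1)\qquad\text{if }w_k\rightharpoonup0\text{ in }H^s. \tag{6}$$

(c) We have $C=C_0+C_1$, where $C_0=C\cap(-C)$ is a subspace and $C_1=C\cap C_0^\perp$ is *pointed*, that is, contains no line. There is a linear form $\ell$ which vanishes on $C_0$ and satisfies $\ell(y)\ge|y|$ on $C_1$.

The following lemma is the main step. It says that, outside a set which is small for a prescribed measure, the late terms of a weakly null sequence are dominated locally by functions of small *norm*.

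**Lemma 4.1.** Let $s>0$ and $z_j\rightharpoonup0$ in $H^s$. Let $\lambda$ be a finite positive Borel measure on $\mathbb R^n$, let $E\subset\mathbb R^n$ be compact, and let $\delta>0$. For every sufficiently large $j$, there are scalar functions $b\in C_c^\infty$ and $g\in H^s$, with $0\le b\le1$ and $g\ge0$, such that

$$\int b\,d\lambda<3\delta,\qquad\|g\|_s\le3\delta,\qquad(1-b)|z_j|\le g\quad\text{a.e. on }E. \tag{7}$$

**Proof.** Write $z_j=G_s*f_j$, so that $f_j\rightharpoonup0$ in $L^2$. Choose $\tilde f_j\in C_c^\infty$ with $\|f_j-\tilde f_j\|_{L^2}\to0$. Then

$$|z_j|\le|G_s*\tilde f_j|+G_s*|f_j-\tilde f_j|,$$

and the last term tends to zero in $H^s$. We may therefore assume that $f_j\in C_c^\infty$, provided that we obtain $\|g\|_s\le2\delta$. Each $z_j$ is now bounded and continuous.

Say that a positive measure $\nu$ has *finite energy* if $G_s*\nu\in L^2$. Among the finite-energy measures $\nu\le\lambda$, choose one whose mass differs from the supremum by less than $\delta$, and put $\rho=\lambda-\nu$. Sums of finite-energy measures have finite energy. Hence, every finite-energy measure below $\rho$ has mass less than $\delta$.

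We first show that

$$\int|z_j|\,d\nu\to0. \tag{8}$$

Write $G_s=G'+G''$, where $G'$ is the restriction of $G_s$ to $|x|<r$. Since $G''\in L^2$, the functions $G''*f_j$ are uniformly bounded and tend to zero at every point. Their contribution to (8) therefore tends to zero. Also,

$$\int|G'*f_j|\,d\nu\le\|f_j\|_{L^2}\,\|G'*\nu\|_{L^2}.$$

The last factor tends to zero with $r$, by dominated convergence. This proves (8).

Next, we show that, for every $\tau>0$, there is a continuous $p\ge0$ with

$$\|p\|_s\le\tau,\qquad\rho\{p\le1/2\}<2\delta. \tag{9}$$

Consider

$$L(f,h)=\int h\,(1-G_s*f)\,d\rho=\int h\,d\rho-\int f\cdot\big(G_s*(h\rho)\big)\,dx.$$

Here, $f$ ranges over the scalar test functions with $\|f\|_{L^2}\le\tau$, and $h$ ranges over the weakly compact convex set $\{0\le h\le1\}\subset L^2(\rho)$. If $h\rho$ has finite energy, then $L(0,h)<\delta$. If it does not, then $\inf_fL(f,h)=-\infty$. The function $L$ is affine in each variable and weakly continuous in $h$. Fan's minimax theorem (Ref. 14) gives

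$$\inf_f\max_hL=\max_h\inf_fL<\delta.$$

Thus, $\int(1-G_s*f)^+d\rho<\delta$ for some $f$, and $p=G_s*|f|$ satisfies (9).

Finally, choose $0\le\psi\in C_c^\infty$ and $\eta>0$ such that $\|\psi\|_s\le\delta$ and $\psi\ge\eta$ on $E$. By (8), we have $\nu\{|z_j|\ge\eta\}<\delta$ for all large $j$. Fix such a $j$, put $M=1+\sup|z_j|$, and take $p$ from (9) with $\tau=\delta/(2M)$. The function $g=\psi+2Mp$ is continuous, and $\|g\|_s\le2\delta$. On the compact set

$$B=\{x\in E\mid|z_j(x)|\ge g(x)\},$$

we have both $|z_j|\ge\eta$ and $p\le1/2$. Hence, $\lambda(B)=\nu(B)+\rho(B)<3\delta$. By outer regularity, there is a test function $0\le b\le1$ which equals $1$ on $B$ and satisfies $\int b\,d\lambda<3\delta$. Then (7) holds. ∎

**Lemma 4.2.** Let $s>0$, and let $K\subset H^s$ be a closed convex cone. Suppose that there are an open set $\Omega$ and a smooth field $e:\Omega\to\mathbb R^m$ with the following properties.

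(i) $\varphi K\subset K$ whenever $0\le\varphi\in\mathcal A$.

(ii) $z+ge\in K$ whenever $z\in H^s$ and the scalar function $g\in H^s$ have compact supports in $\Omega$ and $|z|\le g$ a.e.

(iii) For all $u\in K$ and $\varepsilon>0$, there is $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\operatorname{dist}(\chi u-u,K)<\varepsilon$.

Then $K$ is asymptotically additive.

**Proof.** Let $u_k\rightharpoonup u$ in $K$, and put $w_k=u_k-u$. Pass to a subsequence along which $|\Lambda^sw_k|^2dx$ converges vaguely to a finite measure $\lambda$.

Given $\varepsilon>0$, take $\chi$ from (iii), and put $E=\operatorname{supp}\chi$ and $z_j=\chi w_j$. By (i),

$$u+z_j=\chi u_j+(1-\chi)u\in K.$$

Fix $0\le\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $E$, and let $c$ be the norm of the operator $g\mapsto\zeta ge$ on $H^s$. For $\delta>0$ and large $j$, take $b$ and $g$ from Lemma 4.1. We have the identity

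$$\begin{aligned}u_j+u_k-u={}&(1-b)u_k+b(u+z_j)+\big[(1-b)z_j+\zeta ge\big]+(1-\chi)u_j\\&+(\chi u-u)+bw_k-\zeta ge.\end{aligned}$$

The four terms on the right of the first line lie in $K$, by (i), (ii), and (7). By (6),

$$\lim_k\|bw_k\|_s^2=\int b^2\,d\lambda<3\delta.$$

Therefore,

$$\limsup_j\,\limsup_k\,\operatorname{dist}(u_j+u_k-u,K)\le\varepsilon+\sqrt{3\delta}+3c\delta.$$

Letting first $\delta\to0$ and then $\varepsilon\to0$, we obtain (5). ∎

To verify (iii), we use part of the spectral synthesis theorem (Ref. 13, Theorem 10.1.1). It is elementary when $\Omega=\mathbb R^n$.

**Theorem 4.1 (Hedberg, Netrusov).** Let $s>0$, let $\Omega$ be open, and let $f\in\widetilde H^s(\Omega;\mathbb R)$. For every $\varepsilon>0$, there is $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\|f-\chi f\|_s<\varepsilon$.

We can now prove our main existence theorem.

**Theorem 4.2.** Let $s>0$ or $s<-n/2$. For every nonempty open set $\Omega\subset\mathbb R^n$ and every closed convex cone $C\subset\mathbb R^m$, the cone $K=K^s(\Omega,C)$ is asymptotically additive. Hence, the GCP has a solution for every admissible map satisfying (K).

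In particular, let $A:X\to X^*$ be bounded and linear, with $\langle u,Au\rangle\ge\kappa\|u\|_s^2$ on $K$ for some $\kappa>0$. Then, for every $q\in X^*$, the GCP for $F(u)=Au+q$ has a nonempty, norm compact solution set.

**Proof.** By Theorem 3.1, only the first assertion needs proof. We may assume that $C\ne\{0\}$ and replace $\mathbb R^m$ by the span of $C$.

Let $s>0$. Choose a constant vector $e$ such that $C$ contains the closed unit ball centered at $e$. Properties (i) and (ii) of Lemma 4.2 are then clear. By (c), we have $\ell(y)e-y\in C$ for all $y\in C$. For $u\in K$ and any test function $0\le\chi\le1$, it follows that $(1-\chi)(\ell(u)e-u)\in K$. Thus,

$$\operatorname{dist}(\chi u-u,K)\le|e|\,\|(1-\chi)\ell(u)\|_s.$$

Theorem 4.1, applied to $\ell(u)$, gives (iii).

Let $s<-n/2$. The $C_0$-components of elements of $K$ lie in $K\cap(-K)$ and do not affect (5). We may therefore assume that $C$ is pointed. Each $u\in K$ is then a vector measure, with total variation $|u|\le\ell(u)$.

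Let $u_k\rightharpoonup u$ in $K$. Choose $\chi\in C_c^\infty(\mathbb R^n)$ with $0\le\chi\le1$ and $\|(1-\chi)u\|_s<\varepsilon$. The measures $\chi u_k$ have bounded total variation. Their Fourier transforms are thus uniformly bounded, and they converge pointwise to that of $\chi u$. Since $(1+|\xi|^2)^s$ is integrable, $\chi u_k\to\chi u$ in norm. Now,

$$u_j+u_k-u=\big[u_k+(1-\chi)u_j\big]+\chi(u_j-u)-(1-\chi)u,$$

and the bracket lies in $K$. As $\varepsilon>0$ is arbitrary, (5) follows. ∎

Combining this with Lemma 3.1, we obtain the following corollary.

**Corollary 4.1.** If $s>0$ or $s<-n/2$, every continuous quadratic form which is nonnegative on $K^s(\Omega,C)$ is weakly lower semicontinuous on that cone.

**Remark 4.1.** The operators of Theorem 4.2 need not be compact perturbations of monotone ones. On the unit ball, with $n\ge3$, $s=1$, and $C=\mathbb R_+$, consider

$$\langle v,Au\rangle=\int\nabla u\cdot\nabla v\,dx+\beta\int\frac{u(-x)v(x)}{|x|^2}\,dx.$$

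This form is bounded, by Hardy's inequality, and is strongly copositive for all $\beta\ge0$. For large $\beta$, it is negative on a given nonzero odd test function supported in an annulus. By scale invariance, it is then uniformly negative on the span of infinitely many disjointly supported dilates of that function.

**Remark 4.2.** If $s>0$, $2\le p<\infty$, and $H^s\subset L^p$, then $u\mapsto|u|^{p-2}u$ is admissible, even at the critical exponent. Indeed, weakly convergent sequences have subsequences which converge almost everywhere. This gives weak continuity, and (4) is the Brezis–Lieb lemma (Ref. 15).

Lemma 4.2 also covers constraints imposed on only part of the space. With $\Omega=\mathbb R^n$ and $e=1$, it applies to the constraint $u\ge0$ a.e. on a measurable set. For $s>1/2$, it applies to the thin obstacle constraint $u\ge0$ on a compact Lipschitz hypersurface.

## 5. Sobolev Case: Nonexistence

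We now show that the range of $s$ in Theorem 4.2 is exact. Call a cone *deficient* if there is a continuous affine map, strongly copositive on it, for which the GCP has no solution.

**Lemma 5.1.** Let $K'\subset X'$ and $K\subset X$ be closed convex cones. Let $J:X'\to X$ and $P:X\to X'$ be bounded linear maps such that $PJ$ is the identity, $JK'\subset K$, and $PK\subset K'$. If $K'$ is deficient, so is $K$.

**Proof.** Let $F_0$ exhibit the deficiency of $K'$, and define $F$ by

$$\langle v,F(u)\rangle=\langle Pv,F_0(Pu)\rangle+(v-JPv,\,u-JPu)_X.$$

Since $\|u\|\le\|J\|\,\|Pu\|+\|u-JPu\|$, this map is strongly $K$-copositive. Suppose that $u$ solves its GCP. Testing (3) with $J\xi$, where $\xi\in K'$, gives

$$\langle\xi-Pu,F_0(Pu)\rangle\ge\|u-JPu\|^2\ge0.$$

Thus, $Pu$ solves the GCP for $F_0$, a contradiction. ∎

The next example couples a nonconvex set of pointwise solutions to an integral feedback. A mechanism of this kind was used for stochastic games by Levy and McLennan (Ref. 16). Let $I=(0,1)^n$.

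**Lemma 5.2.** The nonnegative cone of $L^2(I;\mathbb R^3)$ is deficient. The linear part of the map may be taken to be a constant matrix plus a compact integral operator.

**Proof.** For $u=(u_1,u_2,u_3)$, put $S=u_1+u_2+u_3$ and $d=u_1-u_3$. Define

$$W(x)=\int_Ie^{x\cdot y}d(y)\,dy+\frac1{2+x_1}\int_Iu_2(y)\,dy,$$

$$F(u)=(S+u_3-1+W,\ \ S-1,\ \ S+u_1-1-W).$$

Expanding the exponential, we have

$$\iint e^{x\cdot y}d(x)d(y)\,dx\,dy=\sum_\alpha\frac1{\alpha!}\Big(\int x^\alpha d(x)\,dx\Big)^2, \tag{10}$$

which is positive unless $d=0$. For $u\ge0$, we have $u_2\le S$ and $|d|\le S$. Hence,

$$\langle u,F(u)-F(0)\rangle\ge\int S^2-\tfrac12\Big(\int S\Big)^2\ge\tfrac12\|u\|_{L^2}^2.$$

Suppose that $u$ is a solution. Almost everywhere, $u_i\ge0$, $F_i(u)\ge0$, and $u_iF_i(u)=0$; in particular, $S\ge1$. Where $W>0$, the first component of $F(u)$ is positive, so $u_1=0$. The third component then gives $S>1$, so $u_2=0$. Symmetrically, $u_3=u_2=0$ where $W<0$. Therefore,

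$$u_2W=0,\qquad d\cdot W\le0\qquad\text{a.e.} \tag{11}$$

The function $W$ is real analytic on $I$. Its first term extends to an entire function, whereas $1/(2+x_1)$ does not. If $\int u_2>0$, it follows that $W\ne0$ a.e., which contradicts (11). Thus, $u_2=0$. Now, (10) and (11) give $d=0$, and so $W=0$. Then $u_1=u_3=S/2>0$ and $F_1(u)\ge u_3>0$, a contradiction. ∎

**Lemma 5.3.** The following cone is deficient:

$$\Sigma=\Big\{(t,a)\in\mathbb R\times\ell^2\ \Big|\ a_k\ge0\text{ for all }k\ge1,\ \ \sum_ka_k\le t\Big\}.$$

**Proof.** Put $\varepsilon_k=2^{-k}/100$ and $F(t,a)=(3t-1,-\pi)$, where

$$\pi_1=\tfrac34t,\qquad\pi_k=a_{k-1}+a_k+a_{k+1}+\varepsilon_k(8a_1-t),\quad k\ge2.$$

This map is continuous and affine. On $\Sigma$, the last term of $\pi_k$ is at most $t/50$ in absolute value, and $\pi_k\le2t$. The left side of (2) is therefore at least $t^2\ge\|(t,a)\|^2/2$.

Suppose that $(t,a)$ is a solution. Since $F(0)\notin\Sigma^*$, we have $t>0$. By (3), $a$ maximizes $\sum\pi_ka_k'$ subject to $a'\ge0$ and $\sum a'_k\le t$. We use only this property, which is homogeneous, so we may take $t=1$. Let $\theta=\sup\pi_k\ge3/4$. Then $\sum a_k=1$, and $\pi_k=\theta$ whenever $a_k>0$. Since $\pi_k\to0$, the support of $a$ is finite.

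If $a_1=0$, let $j\ge2$ be the first index of the support. Then

$$\pi_{j+1}-\pi_j=a_{j+2}+\varepsilon_j-\varepsilon_{j+1}>0,$$

which is impossible.

If $a_1>0$, then $\theta=3/4$. Let $j$ be the last index of the support. If $j\le2$, then $\pi_2\ge1-1/50>\theta$. Hence, $j\ge3$, and

$$0\ge\pi_{j-1}-\pi_j=a_{j-2}+(\varepsilon_{j-1}-\varepsilon_j)(8a_1-1).$$

This gives $a_1\le1/8$. For each $k\ge2$ in the support, the set $\{k-1,k,k+1\}$ carries mass at least $3/4-1/50>1/2$. It must therefore meet $\{j-1,j,j+1\}$, so $k\ge j-2$. Consequently, $\pi_{j-1}\ge7/8-1/50>\theta$, again a contradiction. ∎

To transfer this example to spaces of negative order, we use arrays of small spots with the critical scaling of Ref. 9.

**Lemma 5.4.** Let $0<\sigma\le n/2$. There are $g_k,\mu_k\in C_c^\infty(I)$, $k\ge1$, such that the $g_k$ have disjoint supports and

$$0\le g_k\le1,\qquad\mu_k\ge0,\qquad\int\mu_k=1,\qquad g_k=1\text{ on }\operatorname{supp}\mu_k,$$

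$$\sup_k\big(\|g_k\|_\sigma+\|\mu_k\|_{-\sigma}\big)<\infty.$$

**Proof.** Fix a test function $0\le\gamma_0\le1$ which equals $1$ on the unit ball. Fix a test function $h_0\ge0$ of integral $1$, supported in that ball. For a large integer $L$, put $r=4^{-L}$ and $h(x)=r^{-n}h_0(x/r)$. Define

$$\gamma(x)=\gamma_0(x/r),\qquad c=r^{n-2\sigma},\qquad\text{if }\sigma<n/2,$$

$$\gamma(x)=\frac1L\sum_{i=L+1}^{2L}\gamma_0(2^ix),\qquad c=\frac1L,\qquad\text{if }\sigma=n/2.$$

Extend $h$ and $\gamma$ periodically with respect to $\mathbb Z^n$. Then $\gamma=1$ on $\operatorname{supp}h$. As $L\to\infty$, both $c$ and the measure of $I\cap\operatorname{supp}\gamma$ tend to zero.

With constants independent of $L$, the Fourier coefficients satisfy $|\hat h(j)|\lesssim(1+r|j|)^{-n}$ and, in the two respective cases,

$$|\hat\gamma(j)|\lesssim r^n(1+r|j|)^{-2n},\qquad|\hat\gamma(j)|\lesssim L^{-1}|j|^{-n}(1+r|j|)^{-1}.$$

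In both cases, summation gives

$$\sum_{j\ne0}|j|^{2\sigma}|\hat\gamma(j)|^2\lesssim c,\qquad\sum_{j\ne0}|j|^{-2\sigma}|\hat h(j)|^2\lesssim1/c.$$

Let $N=\lceil c^{-1/(2\sigma)}\rceil$, $\gamma_L(x)=\gamma(Nx)$, and $h_L(x)=h(Nx)$. The sequences $\gamma_L$ and $h_L-1$ are bounded in the periodic spaces of order $\sigma$ and $-\sigma$, respectively. Each of their Fourier coefficients tends to zero.

Choose $\zeta\in C_c^\infty(I)$ equal to $1$ on an open set $U$ of measure greater than $1/2$. Then $\zeta\gamma_L\rightharpoonup0$ in $H^\sigma$ and $\zeta(h_L-1)\rightharpoonup0$ in $H^{-\sigma}$. Let $M$ bound the norms of both sequences.

Suppose that $g_1,\dots,g_{k-1}$ have been chosen so that $U_k=U\setminus\bigcup_{i<k}\operatorname{supp}g_i$ has measure greater than $1/2$. Take $\varphi,\psi\in C_c^\infty(U_k)$, with values in $[0,1]$, such that $\int\varphi>1/2$ and $\psi=1$ on $\operatorname{supp}\varphi$. Put

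$$g_k=\psi\gamma_L,\qquad\mu_k=\varphi h_L\Big/\int\varphi h_L.$$

For large $L$, both the denominator and the measure of $U_{k+1}$ exceed $1/2$. By (6), we also have, for large $L$,

$$\|g_k\|_\sigma\le M+1,\qquad\|\varphi h_L\|_{-\sigma}\le\|\varphi\|_{L^2}+M+1\le M+2.$$

This completes the induction. ∎

**Theorem 5.1.** Let $-n/2\le s\le0$, let $\Omega\subset\mathbb R^n$ be a nonempty open set, and let $C$ be a closed convex cone which is not a subspace. Then there is a continuous affine map, strongly copositive on $K^s(\Omega,C)$, for which the GCP has no solution.

**Proof.** Choose $e\in C$ with $-e\notin C$. By separation, there is a linear form $\ell_0$, nonnegative on $C$, with $\ell_0(e)=1$. Lemma 5.1, with $Jf=fe$ and $Pu=\ell_0(u)$, reduces the theorem to $C=\mathbb R_+$.

Let $s=0$. Both $L^2(\Omega)$ and $L^2(I;\mathbb R^3)$ are $L^2$ spaces of nonatomic, $\sigma$-finite, standard measure spaces. They are therefore isomorphic as ordered Hilbert spaces, and Lemma 5.2 applies.

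Let $s=-\sigma<0$. After a translation and a dilation, which replace the norm by an equivalent one, we may assume that $I\subset\Omega$. Put $K=K^s(\Omega,\mathbb R_+)$, and take $g_k,\mu_k$ from Lemma 5.4. Along a subsequence, $\mu_k\rightharpoonup\mu_0\in K$. Also, $g_k\rightharpoonup0$ in $H^\sigma$, since the measures of the supports tend to zero.

A weakly null sequence in a Hilbert space has a subsequence whose Gram matrix has summable off-diagonal entries. Pass to a subsequence with this property for both $(\mu_k-\mu_0)$ and $(g_k)$. Take a test function $\chi\ge0$ equal to $1$ on $I$. The maps

$$J(t,a)=t\mu_0+\sum_ka_k(\mu_k-\mu_0),\qquad Pu=\big(u(\chi),\,(u(g_k))_{k\ge1}\big)$$

are then bounded between $\mathbb R\times\ell^2$ and $X$.

For $i,k\ge1$, we have $\mu_i(\chi)=1$ and $\mu_i(g_k)=\delta_{ik}$. Letting $i\to\infty$ gives $\mu_0(\chi)=1$ and $\mu_0(g_k)=0$. Hence, $PJ$ is the identity. For $(t,a)\in\Sigma$, the partial sums defining $J(t,a)$ are nonnegative combinations of the $\mu_i$, so $J\Sigma\subset K$. Finally, $g_k\ge0$ and $\sum g_k\le\chi$, so $PK\subset\Sigma$. Lemmas 5.1 and 5.3 complete the proof. ∎

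## 6. Pseudolocal Case

For negative orders, existence is restored by an assumption which holds for many integral operators. A bounded linear map $A:X\to X^*$ is *pseudolocal* if $A\varphi-\varphi A$ is compact for every $\varphi\in\mathcal A$. Here, $\varphi$ acts on $X^*$ by transposition. No ellipticity is required.

**Theorem 6.1.** Let $-n/2\le s<0$, let $C$ be pointed, and let $K=K^s(\Omega,C)$. If $A$ is pseudolocal and strongly $K$-copositive, then the GCP for $F(u)=Au+q$ has a solution for every $q\in X^*$.

**Proof.** Put $\Phi(u)=\langle u,Au\rangle$. Let $u_k\rightharpoonup u$ in $K$, and put $w_k=u_k-u$. By (4) and Lemma 3.2, it is enough to show that $\liminf\Phi(w_k)\ge0$.

Given $\delta>0$, choose nonnegative $\varphi_0,\dots,\varphi_N\in\mathcal A$ with $\sum\varphi_i^2=1$. We require that $\varphi_0$ vanish on $|x|\le1/\delta$ and that the other functions have supports of diameter at most $\delta$. Pseudolocality and (4) give

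$$\Phi(w_k)=\sum_i\Phi(\varphi_iw_k)+o(1)=\sum_i\big[\Phi(\varphi_iu_k)-\Phi(\varphi_iu)\big]+o(1).$$

Since $\varphi_iu_k\in K$, it follows that

$$\liminf\Phi(w_k)\ge-\|A\|\sum_i\|\varphi_iu\|_s^2. \tag{12}$$

Put $\sigma=-s$. As $C$ is pointed, $u$ is a vector measure with $|u|\le\mu=\ell(u)$. By (a),

$$\sum_i\|\varphi_iu\|_s^2\le\iint G_{2\sigma}(x-y)\sum_i\varphi_i(x)\varphi_i(y)\,d\mu(x)\,d\mu(y).$$

The sum under the integral is at most $1$, and it vanishes unless $|x-y|\le\delta$ or $|x|\ge1/\delta$. Moreover,

$$\iint G_{2\sigma}(x-y)\,d\mu(x)\,d\mu(y)=\|\mu\|_s^2<\infty.$$

Since $G_{2\sigma}(0)=\infty$, the diagonal is $(\mu\times\mu)$-null. By dominated convergence, the right side of (12) tends to zero with $\delta$. ∎

The operator of Lemma 5.2 is pseudolocal. Thus, for pointed $C$ and pseudolocal linear operators, strong copositivity guarantees a solution in every order $s\ne0$, and it can fail to do so in $L^2$.
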